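# Circulant preconditioners for functions of Hermitian Toeplitz matrices with zeros inside the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n$ be the Toeplitz matrix generated by a positive function $f$ in the Wiener class, and let $T_n$ be its superoptimal circulant preconditioner. The known clustering theorem for $|h(T_n)|^{-1}h(A_n)$ assumes that $h(T_n)^{-1}$ is uniformly bounded, which forces $h(A_n)$ to be definite. We allow $h$ to have finitely many zeros of power type or jumps, at levels that $f$ crosses smoothly with nonzero slope. If $h$ is real analytic, the spectra remain clustered around $\pm1$. In general, the number of eigenvalues with modulus outside $[1/\tau,\tau]$ is $2\kappa(\tau)\log n+o(\log n)$, with $\kappa$ given in closed form. When $\kappa\equiv0$ the spectra are clustered. Otherwise no sequence of positive definite circulant preconditioners can cluster them.

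## 1. Introduction

Optimal and superoptimal circulants were proposed as preconditioners for matrix functions by Jin, Zhao, and Tam [9] and by Bai, Jin, and Yao [1]. Following [5, 7], Hon [6] proved that $|h(T_n)|^{-1}h(A_n)$ has clustered spectra around $\pm1$ when $h$ is analytic on a sufficiently large disc and $\|h(T_n)^{-1}\|_2$ is uniformly bounded.

The eigenvalues of $T_n$ become dense in $[f_{\min},f_{\max}]$, so this hypothesis prevents $h$ from vanishing there. For real $h$, the matrix $h(A_n)$ is then definite, and one of the two clusters is empty. The indefinite systems for which the absolute value is intended, including the experiment with $\cos A_n$ in [6], are not covered. We therefore ask how many outliers a zero of $h$ inside the range of $f$ produces.

We consider $h(\lambda+z)=|z|^\alpha g_\pm(z)$ for small $\pm z>0$, where $\alpha\ge0$, the $g_\pm$ are analytic, and $c_\pm=g_\pm(0)\neq0$. We assume that $f$ crosses the level $\lambda$ smoothly with nonzero slope. Our main result, Theorem 3.6, gives the exact coefficient of $\log n$ in the number of outliers. It depends on $\alpha$, on $c_+/c_-$, and on an explicit unitary matrix $\Sigma_\lambda$ determined by $f$. The spectra are clustered precisely when every such level satisfies one of the following:

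- $c_-=c_+$ and $\alpha$ is an even integer;
- $c_-=-c_+$, and either $\alpha$ is an integer or $\Sigma_\lambda^2=I$.

In all other cases, every sequence of positive definite circulant preconditioners leaves at least a constant times $\log n$ outliers, for small enough tolerance (Section 4). Thus analytic zeros and $(z-\lambda)|z-\lambda|$ allow clustering, while $|z-\lambda|$ does not, even for tridiagonal $A_n$.

For indefinite Toeplitz matrices themselves, Chan, Potts, and Steidl [2] obtained $\mathcal O(\log n)$ outliers for piecewise continuous symbols, and Ng and Potts [11] obtained essentially bounded singular values for zeros of odd order. Logarithmic counts for symbols with jumps go back to Yeung and Chan [21]. Serra-Capizzano and Tyrtyshnikov [16] proved lower bounds for all circulant-type preconditioners in the multilevel case. The obstruction found here occurs with one level and smooth $f$.

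Our formula is of Landau–Widom type [10]. The closest result we know is that of Pushnitski [14], who expressed the logarithmic eigenvalue density of a smoothed difference of spectral projections through a scattering matrix. It is an analogue of our case $\alpha=0$, and the idea of reducing to a model governed by the scattering matrix comes from that line of work. For $\alpha>0$ the corresponding difference of functions is compact. The outliers studied here appear only after division by the nearly singular preconditioner.

We also use stationary scattering theory [20], the factorisation approach to Toeplitz eigenfunctions [15], the removal of zeros by trigonometric polynomials (see for example [13]), and the logarithmic change of variable for homogeneous kernels [19].

## 2. Preliminary results on Toeplitz matrices

Put $x_j=2\pi j/n$ and $\mathbf u_j=n^{-1/2}(e^{-ikx_j})_{k=0}^{n-1}$. For a continuous periodic function $g$ with Fourier coefficients $\hat g_k$, let
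$$A_n[g]=[\hat g_{k-l}]_{k,l=0}^{n-1},\qquad C_n[g]=\sum_{j=0}^{n-1}g(x_j)\mathbf u_j\mathbf u_j^*.$$
Both have norm at most $\|g\|_\infty$. We write $A_n=A_n[f]$ and $D_n=C_n[f]$. Unmarked norms are operator norms, $n$ is always large, and the constants $C,c>0$ do not depend on $n$.

The following assumption holds throughout Sections 2–4.

**Assumption 2.1.**

(a) $f$ is a positive function in the Wiener class.

(b) $h$ is a real function on an open interval containing $[f_{\min},f_{\max}]$. It is continuous and nonzero outside a finite set $\Lambda\subset(f_{\min},f_{\max})$. For each $\lambda\in\Lambda$,
$$h(\lambda+z)=|z|^\alpha g_\pm(z)\quad\text{for small }\pm z>0,$$
where $\alpha=\alpha_\lambda\ge0$, the $g_\pm$ are real analytic near $0$, and $c_\pm=g_\pm(0)\ne0$.

(c) Near each point of $\mathcal X=f^{-1}(\Lambda)$, the function $f$ is $C^\infty$ and $f'\ne0$.

**Definition 2.2.** A sequence of Hermitian circulants $B_n$ is *admissible* if $\mathbf u_j^*B_n\mathbf u_j-f(x_j)$ tends to zero uniformly in $j$, and is uniformly $\mathcal O(1/n)$ for $x_j$ in a fixed neighbourhood of $\mathcal X$.

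Only boundedly many eigenvalues of $|h(B_n)|$ can then vanish. If any do, we replace them by arbitrary positive numbers.

**Lemma 2.3.** *The optimal circulants $c(A_n)$ [3] and the superoptimal circulants $T_n$ [18] are admissible. So are Strang's circulants $S_n$ [17] if $\sum_{|k|\ge n}|\hat f_k|=\mathcal O(1/n)$.*

**Proof.** The eigenvalues of $c(A_n)$ are the Fejér means $\sigma_j=\mathbf u_j^*A_n\mathbf u_j$, which converge uniformly. The Fejér kernel satisfies $\mathcal F_n(x)\le\pi^2/(nx^2)$ on $[-\pi,\pi]$, and near $\mathcal X$ we have $|f(x_j+x)+f(x_j-x)-2f(x_j)|\le Cx^2$. Hence $\sigma_j-f(x_j)=\mathcal O(1/n)$ there.

Minimising $\|I-T_n^{-1}A_n\|_F$ row by row in the Fourier basis gives the eigenvalues $\|A_n\mathbf u_j\|^2/\sigma_j$. These exceed $\sigma_j$ by
$$\frac{\|(A_n-\sigma_j)\mathbf u_j\|^2}{\sigma_j}\le\frac{\|(A_n-f(x_j))\mathbf u_j\|^2}{f_{\min}}\le\frac1{2\pi f_{\min}}\int_{-\pi}^{\pi}|f(x_j+x)-f(x_j)|^2\mathcal F_n(x)\,dx.$$
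The last expression is uniformly $o(1)$, and is $\mathcal O(1/n)$ near $\mathcal X$. For $S_n$, the error is bounded by a multiple of the tail of the Fourier series. ∎

**Definition 2.4.** We write $X_n\sim X_n'$ if for every $\epsilon>0$ there is $M$ such that, for large $n$,
$$X_n-X_n'=R_n+E_n,\qquad\operatorname{rank}R_n\le M,\quad\|E_n\|\le\epsilon.$$
A sequence with $X_n\sim0$ is *negligible*.

Sequences bounded in the Frobenius norm are negligible. So is the product of a negligible sequence with a bounded or negligible one.

For self-adjoint $X$ and $\tau>1$, let $N_+(X,\tau)$ and $N_-(X,\tau)$ count the eigenvalues of modulus greater than $\tau$ and less than $1/\tau$, respectively. We use the same notation for $P^{-1}X$ with $P$ positive definite. *Clustered spectra around $\pm1$*, in the sense of [6, 12], means that both counts are bounded for each $\tau$.

Two sequences *have the same outliers* if
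$$N_\pm(X_n,\tau)\le N_\pm(X_n',\tau')+\mathcal O(1)\qquad(1<\tau'<\tau),$$
and the same holds with the sequences exchanged. For self-adjoint sequences this follows from $X_n\sim X_n'$ by the min–max principle.

We next describe $A_n-D_n$. Rename each index $k\ge n/2$ as $k-n$, so that $\mathbb C^n\subset\ell^2(\mathbb Z)$, and extend matrices by zero. Let $L[g]=[\hat g_{k-l}]_{k,l\in\mathbb Z}$, and let $\chi_+,\chi_-$ be the indicators of $k\ge0$ and $k<0$. Put
$$V_n[g]=A_n[g]-C_n[g],\qquad V[g]=-\chi_+L[g]\chi_--\chi_-L[g]\chi_+.$$
For a trigonometric polynomial $g$, these coincide for large $n$ and have finitely many nonzero entries. By uniform approximation, for every continuous $g$ the operator $V[g]$ is compact and $V_n[g]\to V[g]$ in norm (compare [4]). Likewise $C_n[g]\to L[g]$ strongly.

Fix an integer $k_*\ge2$ with $k_*\ge\alpha_\lambda+2$ for all $\lambda$, and set
$$p(x)=\prod_{\xi\in\mathcal X}(1-\cos(x-\xi))^{k_*}.$$
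Let $J:\mathbb C^{2r}\to\ell^2(\mathbb Z)$ be the inclusion of the coordinates $-r\le k<r$. Put $\Gamma_n=[\,J\ \ C_n[p]\,]$ and $\Gamma=[\,J\ \ L[p]\,]$.

**Lemma 2.5.** *For a suitable fixed $r$, there are Hermitian matrices $Y_n$, converging in norm to a compact operator $Y$, such that*
$$A_n-D_n=\Gamma_nY_n\Gamma_n^*,\qquad V[f]=\Gamma Y\Gamma^*.$$

**Proof.** Hermite interpolation at $\mathcal X$ gives $f=f_0+p^2g$, with $f_0$ a real trigonometric polynomial and $g$ continuous. Take $r$ larger than the degrees of $f_0$ and $p$, and write $\mathsf p=C_n[p]$. For any continuous $b$, the matrix
$$V_n[pb]-\mathsf pV_n[b]=A_n[pb]-\mathsf pA_n[b]\tag{1}$$
vanishes outside the rows $-r\le k<r$. Define
$$U=V_n[gp]-V_n[g]\mathsf p,\qquad U'=V_n[pgp]-\mathsf pV_n[gp]-V_n[pg]\mathsf p+\mathsf pV_n[g]\mathsf p.$$
By (1), $U=UJJ^*$ and $U'=JJ^*U'$. Since $U'$ is Hermitian, also $U'=U'JJ^*$. We have
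$$V_n[f]=V_n[f_0]+U'+\mathsf pU+U^*\mathsf p+\mathsf pV_n[g]\mathsf p,$$
so we may take
$$Y_n=\begin{bmatrix}J^*(V_n[f_0]+U')J&J^*U^*\\ UJ&V_n[g]\end{bmatrix}.$$
Each block converges in norm to a compact operator, because the factors $V_n[\cdot]$ do so and the Hermitian factors $\mathsf p$ converge strongly. The second identity follows in the limit. ∎

Now fix $\lambda\in\Lambda$. Let $\xi_1,\dots,\xi_{2m}\in(-\pi,\pi]$ be the solutions of $f=\lambda$, ordered so that $v_\nu=f'(\xi_\nu)$ is positive for the first $m$ and negative for the others. Put $\zeta_\nu=e^{i\xi_\nu}$ and $\varpi(\zeta)=\prod_\nu(\zeta-\zeta_\nu)$.

With $\zeta=e^{ix}$, the function $|f-\lambda|/|\varpi|$ is continuous and positive. Let $\gamma$ be an outer function in the unit disc with $|\gamma|^2=|f-\lambda|/|\varpi|$ on the circle. Then $\gamma^{\pm1}\in H^\infty$, the function $\gamma$ is smooth near each $\zeta_\nu$, and
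$$f-\lambda=p_\lambda|\gamma|^2,\qquad p_\lambda=\text{const}\cdot\zeta^{-m}\varpi(\zeta).\tag{2}$$

**Definition 2.6.** Let $Z_\pm$ be the invertible, scaled Vandermonde matrices
$$Z_\pm=\left[\frac{|v_\nu|^{1/2}e^{-i\xi_\nu/2}\,\zeta_\nu^{\,l}}{\gamma(\zeta_\nu)\varpi'(\zeta_\nu)}\right]_{\pm v_\nu>0,\ 0\le l<m},$$
and let $\mathcal R=Z_-Z_+^{-1}$. The *scattering matrix* at level $\lambda$ is
$$\Sigma_\lambda=\begin{bmatrix}0&\overline{\mathcal R}^{\,-1}\\ \mathcal R&0\end{bmatrix}.$$

Its spectrum is invariant under multiplication by $-1$. Lemma 2.8 will show that it is unitary.

Let $e_\nu(k)=|v_\nu|^{-1/2}e^{-i(k+1/2)\xi_\nu}$, and let $\mathcal S$ be the span of $\ell^2(\mathbb Z)$ and the sequences $\chi_\pm e_\nu$. For $\psi\in\mathcal S$, the coefficients of $\chi_\pm e_\nu$ with $\pm v_\nu>0$ form the *incoming vector* in $\mathbb C^{2m}$. The remaining coefficients form the *outgoing vector*.

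Operators with symbols in the Wiener class act on $\mathcal S$ by convolution. Replacing $\psi_k$ by $e^{-\epsilon|k|}\psi_k$ and using dominated convergence shows the following. For $g=p$ or $g=f-\lambda$, the sequence $L[g]\psi$ lies in $\ell^2$, and its Fourier series is $g$ times the Abel sum of $\sum\psi_ke^{ikx}$. The identity $V[f]\psi=\Gamma Y\Gamma^*\psi$ also remains true.

**Lemma 2.7.** *(a) For fixed $T$, the matrices $A_n$ and $D_n$ have boundedly many eigenvalues within $T/n$ of $\lambda$.*

*(b) Let $L^\circ=L[f]+V[f]$. If $\psi\in\mathcal S$ solves $L^\circ\psi=\lambda\psi$ with incoming vector $a$, then its outgoing vector is $\Sigma_\lambda a$. If $a=0$, then $\psi=0$.*

**Proof.** (a) For $D_n$ this follows from $v_\nu\ne0$. As in (1), the matrix $A_n-\lambda$ differs by bounded rank from $C_n[p_\lambda]A_n[|\gamma|^2]$. The second factor has a uniformly bounded inverse, and $p_\lambda$ has simple zeros. So only boundedly many singular values are at most $T/n$.

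(b) The operator $L^\circ$ acts separately on the two half-lines. Put $\Psi(\zeta)=\sum_{k\ge0}\psi_k\zeta^k$, so that $\varpi\Psi\in H^2$. The equation on $k\ge0$ says that $(f-\lambda)\Psi$ has only negative Fourier modes. Dividing by $\bar\gamma$ and using (2), we find that $\gamma\varpi\Psi$ is a polynomial of degree less than $m$. Let $\mathbf q$ be its coefficient vector.

Comparing the poles of $\Psi$ at the $\zeta_\nu$ shows that the incoming and outgoing coefficients on this half-line are $-Z_+\mathbf q$ and $-Z_-\mathbf q$. This gives the block $\mathcal R$, and it gives $\chi_+\psi=0$ when $a=0$.

The antilinear map $\psi_k\mapsto\overline{\psi_{-1-k}}$ commutes with $L^\circ$ and exchanges $\chi_+e_\nu$ with $\chi_-e_\nu$. Applying it gives the block $\overline{\mathcal R}^{\,-1}$ and the assertion for $\chi_-\psi$. ∎

Define $\mathcal Ea=\Gamma^*\sum a_\nu e_\nu=(J^*\sum a_\nu e_\nu,\,0)$ and $M_n(z)=\Gamma_n^*(D_n-z)^{-1}\Gamma_n$.

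**Lemma 2.8.** *There are matrices $M_n$ such that $(I+Y_nM_n)^{-1}$ is uniformly bounded and*
$$\|M_n(\lambda+iy)-M_n\|\le C\big(y^{1/2}+(ny)^{-1}\big),\qquad0<y\le1.\tag{3}$$
*With $\Theta_n=(I+Y_nM_n)^{-1}Y_n$, the matrices $\Sigma_{\lambda,n}=I-i\mathcal E^*\Theta_n\mathcal E$ are unitary and converge to $\Sigma_\lambda$.*

**Proof.** Three blocks of $M_n(z)$ involve the symbols $p/(f-z)$ or $p^2/(f-z)$. In these we put $z=\lambda$, at a cost $\mathcal O(y)$. The remaining block has entries
$$\frac1n\sum_j\frac{e^{-i(k-l)x_j}}{f(x_j)-\lambda-iy}.$$
Split the summand by a smooth cutoff equal to one near the $\xi_\nu$ and supported close to them. In the part away from the $\xi_\nu$ we again put $y=0$. The other part has total variation $\mathcal O(1/y)$, so its sum differs from the corresponding integral by $\mathcal O(1/(ny))$. By the Plemelj–Privalov theorem, that integral is within $\mathcal O(y^{1/2})$ of its limit as $y\downarrow0$, and we replace it by the limit.

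This defines $M_n$ and proves (3). Plemelj's formula gives $M_n-M_n^*=i\mathcal E\mathcal E^*$. Moreover, $M_n$ and $M_n^*$ converge strongly to $M$ and $M^*$, where
$$M=\lim_{y\downarrow0}\Gamma^*(L[f]-\lambda-iy)^{-1}\Gamma.$$
Since $Y$ is compact, $Y_nM_n\to YM$ in norm.

We show that $I+YM$ is invertible. The geometric series
$$\frac{i}{|v_\nu|}\sum_{kv_\nu<0}e^{ik(x-\xi_\nu)-y|k/v_\nu|}$$
equals $(f(x)-\lambda-iy)^{-1}+\mathcal O(1)$ near $\xi_\nu$ and is bounded elsewhere, uniformly in $y$. Hence, for $\phi\in\mathbb C^{2r}\oplus\ell^2$, the sequences $(L[f]-\lambda-iy)^{-1}\Gamma\phi$ converge boundedly and entrywise to some $G\phi\in\mathcal S$. Its incoming vector is $0$, its outgoing vector is $i\mathcal E^*\phi$, and
$$(L[f]-\lambda)G\phi=\Gamma\phi,\qquad\Gamma^*G\phi=M\phi.$$
Thus $(L^\circ-\lambda)G\phi=\Gamma(I+YM)\phi$. If $(I+YM)\phi=0$, then Lemma 2.7(b) gives $G\phi=0$, so $\phi=-Y\Gamma^*G\phi=0$. By the Fredholm alternative $I+YM$ is invertible. The uniform bound follows, and $\Theta_n\to\Theta=(I+YM)^{-1}Y$.

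For $a\in\mathbb C^{2m}$, the sequence $\psi=\sum a_\nu e_\nu-G\Theta\mathcal Ea$ satisfies
$$(L^\circ-\lambda)\psi=\Gamma Y\mathcal Ea-\Gamma(I+YM)\Theta\mathcal Ea=0.$$
Its incoming and outgoing vectors are $a$ and $(I-i\mathcal E^*\Theta\mathcal E)a$. Lemma 2.7(b) therefore gives $\Sigma_{\lambda,n}\to\Sigma_\lambda$. Finally,
$$\Theta_n-\Theta_n^*=-\Theta_n(M_n-M_n^*)\Theta_n^*=-i\Theta_n\mathcal E\mathcal E^*\Theta_n^*,$$
which implies $\Sigma_{\lambda,n}\Sigma_{\lambda,n}^*=I$. ∎

## 3. Main results

We first treat analytic zeros. We then decompose the preconditioned matrix in the general case and count its outliers.

Let $W_n$ and $Q_n$ be the circulants with eigenvalues $w_j=|h(f(x_j))|^{-1/2}$ and $\operatorname{sgn}h(f(x_j))$, respectively. For the boundedly many $j$ with $\operatorname{dist}(x_j,\mathcal X)<1/n$, take both eigenvalues to be $1$ instead. Put
$$K_n=W_nh(A_n)W_n,$$
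and note that $W_nh(D_n)W_n\sim Q_n$.

**Lemma 3.1.** *If $B_n$ is admissible, then $|h(B_n)|^{-1}h(A_n)$ and $K_n$ have the same outliers.*

**Proof.** The first matrix is similar to $ZK_nZ$, where $Z=|h(B_n)|^{-1/2}W_n^{-1}$. For $x_j$ near a point of $f^{-1}(\lambda)$, at distance at least $T/n$ from it,
$$\frac{\mathbf u_j^*B_n\mathbf u_j-\lambda}{f(x_j)-\lambda}=1+\mathcal O(1/T).$$
Together with uniform continuity away from $\mathcal X$, this shows that all but boundedly many eigenvalues of $Z$ are within $\epsilon$ of $1$. Replacing the others by $1$ changes $ZK_nZ$ by bounded rank. By Ostrowski's theorem [8, Theorem 4.5.9], the remaining congruence multiplies each eigenvalue of $K_n$ by a number in $[(1-\epsilon)^2,(1+\epsilon)^2]$. ∎

**Theorem 3.2.** *Under Assumption 2.1, let $b$ be continuous on $[f_{\min},f_{\max}]$ and $C^\infty$ near $\Lambda$. Then*
$$W_n\big(b(A_n)-b(D_n)\big)W_n\sim0.$$
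*If $b$ is a polynomial, then also $W_n(b(A_n)-b(D_n))\sim0$.*

**Proof.** Write $V_n=A_n-D_n$. The matrix $W_nC_n[p]$ is bounded, $W_nJ$ has bounded rank, and $Y_n\sim0$. By Lemma 2.5, the sequences $V_n$, $W_nV_n$ and $W_nV_nW_n$ are negligible. Now $A_n^k-D_n^k$ is a sum of words in $D_n$ and $V_n$ that contain $V_n$, and $W_n$ commutes with $D_n$. This proves both statements for polynomials.

In general, Hermite interpolation gives $b=b_0+q^2b_1$, where $q(z)=\prod_{\lambda\in\Lambda}(z-\lambda)^{k_*}$, $b_0$ is a polynomial, and $b_1$ is continuous. The Weierstrass theorem gives $b_1(A_n)\sim b_1(D_n)$. Also $W_nq(A_n)\sim W_nq(D_n)$, and the latter sequence is bounded. Multiplying these relations proves the claim for $q^2b_1$. ∎

**Corollary 3.3.** *Under Assumption 2.1, let $h$ be real analytic and let $B_n$ be admissible. Then $|h(B_n)|^{-1}h(A_n)$ has clustered spectra around $\pm1$.*

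**Proof.** Theorem 3.2 gives $K_n\sim Q_n$. Apply Lemma 3.1. ∎

For other zeros a further term appears. Fix a small $\eta>0$ and put
$$\ell=\log(\eta^2n),\qquad\delta(u)=\min(u,\ell-u).$$
Embed $\mathbb C^n$ isometrically in $L^2=L^2(\mathbb R/2\pi\mathbb Z,dx/2\pi)$ by sending $\psi$ to the step function equal to $\sum_k\psi_ke^{ikx_j}$ on $[x_j,x_{j+1})$. Matrices are extended by zero on the orthogonal complement.

For $\lambda\in\Lambda$, let $\mathcal H_\lambda\subset L^2$ consist of the functions supported on the $4m$ arcs
$$v_\nu(x-\xi_\nu)=\sigma\eta e^{-t},\qquad0\le t\le\ell,\quad\sigma=\pm1.$$
We take $\eta$ so small that the arcs for all levels are disjoint, lie where the local descriptions of $f$ and $h$ apply, and stay at distance at least $8\pi/n$ from $\mathcal X$. The map $F\mapsto e^{i\xi_\nu/2}(|x-\xi_\nu|/2\pi)^{1/2}F(x)$ identifies $\mathcal H_\lambda$ unitarily with $L^2(0,\ell)\otimes\mathbb C^2\otimes\mathbb C^{2m}$, in the variables $(t,\sigma,\nu)$.

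Let $\beta=(1-\alpha)/2$, and let $k_0\ge0$ be the integer with $0\le\beta+k_0<1$. Define
$$\varphi_\sigma(t)=(-i\sigma)^{k_0}\frac{e^{-(\beta+k_0)t}}{\sigma e^{-t}-i}=\varphi_\sigma^\infty\mathbf 1_{t>0}+\varphi_\sigma^0(t).$$
Here $\varphi_\sigma^\infty$ is the limit at $+\infty$, which is nonzero only when $\alpha$ is an odd integer. Both $\varphi_\sigma^0$ and $\varphi_\sigma'$ are $\mathcal O(e^{-c|t|})$. We use the $\ell$-antiperiodic function
$$\varphi_\sigma^\ell(t)=\tfrac12\varphi_\sigma^\infty\operatorname{sgn}t+\sum_{k\in\mathbb Z}(-1)^k\varphi_\sigma^0(t+k\ell),\qquad|t|<\ell.$$
Define $\Phi_+(u):\mathbb C^{2m}\to\mathcal H_\lambda$ by
$$(\Phi_+(u)a)(t,\sigma,\nu)=(2\pi|c_\sigma|)^{-1/2}\varphi_\sigma^\ell(t-u)\,a_\nu,$$
and define $\Phi_-(u)$ in the same way with $\overline{\varphi_\sigma^\ell}$.

We will use the identity
$$\frac1{z'-z}=\frac{q(z')}{q(z)(z'-z)}-\frac{q(z')-q(z)}{q(z)(z'-z)}.\tag{4}$$
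For a polynomial $q$, its last term is a polynomial in $z'$. We write $q_\lambda(z)=\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}(z-\lambda')^{k_*}$.

**Lemma 3.4.** *For $0\le u\le\ell$ and $y=\eta e^{-u}$, put*
$$F_\pm(u)=y^{(1+\alpha)/2}W_n(D_n-\lambda\mp iy)^{-1}\Gamma_n.$$
*There are orthogonal projections $\Pi_n$ on $L^2$, of bounded corank and independent of $u$, such that*
$$\|\Pi_n(F_\pm(u)-\Phi_\pm(u)\mathcal E^*)\|\le Ce^{-c\delta(u)},\qquad\|\Pi_n\Phi_\pm(u)\|^2\le C(1+\delta(u)).$$

**Proof.** We collect boundedly many functions, independent of $u$, to span $\ker\Pi_n$. Any linear combination of them may be discarded. We treat $F_+$, since the argument for $F_-$ is the same.

The second block of $F_+$ is $\mathcal O(y^{1/2})$, because $W_nC_n[p/(f-\lambda)]$ is bounded. Column $k$ of the first block is the step function with values
$$y^{(1+\alpha)/2}\,\frac{w_je^{ikx_j}}{f(x_j)-\lambda-iy}.$$
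We split the circle into the short gaps around the $\xi_\nu$, the arcs of $\mathcal H_\lambda$, and the remainder. The gaps meet boundedly many grid cells, so their contribution can be discarded.

On the other two parts apply (4) with $z'=f(x_j)$ and $z=\lambda+iy$. The polynomial term gives a combination of the restrictions of boundedly many functions $w_je^{ikx_j}f(x_j)^l$, and is discarded. On the remainder take $q=q_\lambda$. What is left there is $\mathcal O(y^{1/2})$, since $q_\lambda$ cancels the singularities of $w_j$ at the other levels.

On the arcs take $q(z)=(z-\lambda)^{k_0}$. Since $|x-x_j|\le2\pi/n$, Taylor's formula gives
$$f(x_j)-\lambda=\sigma\eta e^{-t-\epsilon_1(t)},\qquad\epsilon_1(t)=\mathcal O(e^{-\delta(t)}).$$
In the variables $(t,\sigma,\nu)$, what is left of the column is therefore
$$(2\pi|c_\sigma|)^{-1/2}\,\overline{e_\nu(k)}\,(1+\epsilon_2(t))\,\varphi_\sigma(t-u+\epsilon_1(t)),$$
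where also $\epsilon_2(t)=\mathcal O(e^{-\delta(t)})$. Neither $\epsilon_1$ nor $\epsilon_2$ depends on $u$.

Put the function $\epsilon_2\mathbf 1_{t>\ell/2}$ on each arc into $\ker\Pi_n$. Modulo these functions, removing $\epsilon_1$ and $\epsilon_2$ causes a pointwise error at most
$$Ce^{-\delta(t)}\big(e^{-c|t-u|}+|\mathbf 1_{t>u}-\mathbf 1_{t>\ell/2}|\big).$$
After decreasing $c$, its $L^2$ norm is $\mathcal O(e^{-c\delta(u)})$. Next, since $\ell-|t-u|\ge\delta(t)+\delta(u)$,
$$\varphi_\sigma(t-u)-\varphi_\sigma^\ell(t-u)=\tfrac12\varphi_\sigma^\infty+\mathcal O(e^{-c\delta(t)-c\delta(u)}).$$
Putting the constant function on each arc into $\ker\Pi_n$ proves the first estimate. The second holds because $\operatorname{sgn}(t-u)$ differs from a constant on a set of length $\delta(u)$, while the rest of $\varphi_\sigma^\ell(\cdot-u)$ is bounded in $L^2$. ∎

To state the decomposition, set $\mathsf c=\operatorname{diag}(c_+,c_-)$ and
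$$\omega_0=c_+e^{i\pi\alpha/2}-c_-e^{-i\pi\alpha/2},\quad w=i\omega_0(e^{i\theta}-1),\quad\Delta(s)=\sinh^2\pi s+\cos^2\frac{\pi\alpha}2.$$
Define the Hermitian matrix
$$\mathsf K_\lambda(s,\theta)=\frac1{4\Delta(s)}\,|\mathsf c|^{-1/2}\begin{bmatrix}2\operatorname{Re}(we^{-i\pi\beta})&we^{\pi s}+\bar we^{-\pi s}\\ \bar we^{\pi s}+we^{-\pi s}&2\operatorname{Re}(we^{i\pi\beta})\end{bmatrix}|\mathsf c|^{-1/2}.\tag{5}$$
The functions $\ell^{-1/2}e^{ist}$ with $s\in\mathbb S_n=(2\mathbb Z+1)\pi/\ell$ form an orthonormal basis of $L^2(0,\ell)$. Let $\mathcal K_{\lambda,n}$ be the operator on $\mathcal H_\lambda$ that acts as $\mathsf K_\lambda(s,\theta)$ on $e^{ist}\otimes\mathbb C^2\otimes a$ whenever $s\in\mathbb S_n$ and $\Sigma_{\lambda,n}a=e^{i\theta}a$.

**Theorem 3.5.** *Under Assumption 2.1, for sufficiently small $\eta$,*
$$K_n-Q_n\sim\sum_{\lambda\in\Lambda}\mathcal K_{\lambda,n}\quad\text{on }L^2.$$

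**Proof.** For each $\lambda$, the functions $h_\pm(z)=(\pm z)^\alpha g_\pm(z)$ are analytic in the half-discs $|z|<\eta$, $\pm\operatorname{Re}z>0$, and continuous on their closures. Their difference on the imaginary axis, $\omega(y)=h_+(iy)-h_-(iy)$, satisfies
$$\omega(-y)=\overline{\omega(y)},\qquad\omega(y)=y^\alpha(\omega_0+\mathcal O(y))\quad(y>0).$$
Put
$$h_\lambda(z')=\frac1{2\pi}\int_{-\eta}^{\eta}\frac{\omega(y)\,dy}{z'-\lambda-iy}.$$
By Cauchy's formula on the two half-discs, $h-h_\lambda$ is given near $\lambda$ by an integral over their semicircles. It therefore extends analytically across $\lambda$, and Theorem 3.2 applies to $h-\sum_\lambda h_\lambda$. By Lemma 2.7(a), the values assigned to these functions on $\Lambda$ affect only terms of bounded rank.

It remains to examine $W_n(h_\lambda(A_n)-h_\lambda(D_n))W_n$. We split the integral at $|y|=1/(\eta n)$.

*The range $|y|<1/(\eta n)$.* By (4) with $q=q_\lambda^2$, this part of $h_\lambda$ equals $q_\lambda^2\tilde h$ plus a polynomial with bounded degree and coefficients, where
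$$|\tilde h(z')|\le Cn^{-1-\alpha}/|z'-\lambda|.$$
Theorem 3.2 deals with the polynomial. For $X=A_n$ or $D_n$, Lemma 2.7(a) gives $n^\alpha\tilde h(X)\sim0$. By Theorem 3.2, $n^{-\alpha/2}W_nq_\lambda(X)$ is the sum of a bounded and a negligible sequence. Hence $W_nq_\lambda(X)\tilde h(X)q_\lambda(X)W_n\sim0$.

*The range $1/(\eta n)\le|y|\le\eta$.* Write $y=\eta e^{-u}$. For small $\eta$, Lemma 2.8 gives
$$(I+Y_nM_n(\lambda+iy))^{-1}=(I+Y_nM_n)^{-1}+\mathcal O(e^{-\delta(u)/2}).$$
By the Woodbury identity, this range contributes $X_n+X_n^*$, where
$$X_n=-\frac1{2\pi}\int_0^\ell\frac{\omega(y)}{y^\alpha}F_+(u)\,(I+Y_nM_n(\lambda+iy))^{-1}Y_n\,F_-(u)^*\,du.$$
We compare it with
$$X_n^0=-\frac{\omega_0}{2\pi}\int_0^\ell\Phi_+(u)\,\mathcal E^*\Theta_n\mathcal E\,\Phi_-(u)^*\,du.$$
Replace the factors one at a time. By Lemma 3.4, $\Pi_n(X_n-X_n^0)\Pi_n$ is a sum of four integrals $\int_0^\ell G_1(u)Y_nG_2(u)\,du$ with
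$$\int_0^\ell\|G_1\|\,\|G_2\|\,du\le C\int_0^\ell(1+\delta(u))e^{-c\delta(u)}\,du=\mathcal O(1).$$
For every $\epsilon$, the matrix $Y_n$ is eventually within $\epsilon$ of a matrix of bounded Frobenius norm. These integrals are therefore negligible. Since $\Pi_n$ has bounded corank, $X_n\sim X_n^0$.

*Diagonalisation.* For $s\in\mathbb S_n$ we have $e^{is\ell}=-1$, so
$$\int_0^\ell\varphi_\sigma^\ell e^{-ist}\,dt=\frac{\varphi_\sigma^\infty}{is}+\int_{\mathbb R}\varphi_\sigma^0e^{-ist}\,dt=\lim_{\epsilon\downarrow0}\int_{\mathbb R}\varphi_\sigma e^{-(\epsilon+is)t}\,dt.$$
Substitute $\rho=e^{-t}$ and use $\int_0^\infty\rho^{z-1}(\rho+a)^{-1}d\rho=\pi a^{z-1}/\sin\pi z$, valid for $0<\operatorname{Re}z<1$, with $a=-i\sigma$. The dependence on $k_0$ cancels, and the value is
$$\hat\varphi_\sigma(s)=\frac{i\pi e^{-i\sigma\pi(\beta+is)/2}}{\sin\pi(\beta+is)}.$$
We have $\mathcal E^*\Theta_n\mathcal E=i(\Sigma_{\lambda,n}-I)$ and $|\sin\pi(\beta+is)|^2=\Delta(s)$. Thus $X_n^0$ acts on $e^{ist}\otimes\mathbb C^2\otimes a$ by the matrix with entries
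$$-\frac{w\,\hat\varphi_\sigma(s)\hat\varphi_{\sigma'}(-s)}{4\pi^2|c_\sigma c_{\sigma'}|^{1/2}}=\frac{w\,e^{-i\pi\beta(\sigma+\sigma')/2}\,e^{\pi s(\sigma-\sigma')/2}}{4\Delta(s)|c_\sigma c_{\sigma'}|^{1/2}}.$$
Adding the adjoint gives (5). ∎

We can now count the outliers. For $\lambda\in\Lambda$, put $\varrho=|c_+/c_-|$. If $c_+c_->0$, define
$$b_\lambda(\theta)=\Big(\frac{\varrho+\varrho^{-1}}2-\cos\pi\alpha\Big)(1-\cos\theta),\qquad d_\lambda(\tau)=\tau+\tau^{-1}-2.$$
If $c_+c_-<0$, define
$$b_\lambda(\theta)=\Big|\frac{\varrho-\varrho^{-1}}2(1-\cos\theta)-\sin\pi\alpha\,\sin\theta\Big|,\qquad d_\lambda(\tau)=\tau-\tau^{-1}.$$

**Theorem 3.6.** *Let $f$ and $h$ satisfy Assumption 2.1, and let $B_n$ be admissible, for example $B_n=T_n$ or $c(A_n)$. Then, for every $\tau>1$ and either sign,*
$$\lim_{n\to\infty}\frac{N_\pm(|h(B_n)|^{-1}h(A_n),\tau)}{\log n}=\kappa(\tau),$$
*where*
$$\kappa(\tau)=\frac1{\pi^2}\sum_{\lambda\in\Lambda}\ \sum_{e^{i\theta}\in\operatorname{spec}\Sigma_\lambda}\operatorname{arsinh}\sqrt{\Big(\frac{b_\lambda(\theta)}{d_\lambda(\tau)}-\cos^2\frac{\pi\alpha_\lambda}2\Big)_+}.\tag{6}$$
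*Eigenvalues are counted with multiplicity, and $x_+=\max(x,0)$. If $\kappa\equiv0$, the spectra are clustered around $\pm1$.*

**Proof.** Let $\mathcal Q_n$ be multiplication on $L^2$ by the step function formed from the eigenvalues of $Q_n$. Then $\mathcal Q_n+(K_n-Q_n)$ is the direct sum of $K_n$ and a self-adjoint involution. By Lemma 3.1 and Theorem 3.5, the preconditioned matrix, $K_n$, and $\mathcal Q_n+\sum_\lambda\mathcal K_{\lambda,n}$ all have the same outliers. The last operator is the direct sum of an involution and the blocks
$$\operatorname{sgn}\mathsf c+\mathsf K_\lambda(s,\theta),\qquad s\in\mathbb S_n,\quad e^{i\theta}\in\operatorname{spec}\Sigma_{\lambda,n}.$$

Changing the sign of a block, we may assume $c_+>0$. The bracketed matrix in (5) has determinant $-4|w|^2\Delta$. Also $c_+e^{i\pi\beta}+c_-e^{-i\pi\beta}=i\bar\omega_0$. Hence
$$|c_+c_-|\det(\operatorname{sgn}\mathsf c+\mathsf K_\lambda)=c_+c_-+\frac{\operatorname{Re}(i\bar\omega_0w)}{2\Delta}-\frac{|w|^2}{4\Delta}=c_+c_-,$$
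because $2\operatorname{Re}(i\bar\omega_0w)=|w|^2=2|\omega_0|^2(1-\cos\theta)$. Furthermore,
$$\operatorname{tr}\mathsf K_\lambda=\frac{\operatorname{Re}\big[(1-e^{i\theta})\,\omega_0\,(c_+e^{-i\pi\alpha/2}-|c_-|e^{i\pi\alpha/2})\big]}{2|c_+c_-|\Delta}.$$
The factor multiplying $1-e^{i\theta}$ is $|\omega_0|^2$ if $c_->0$, and is $c_+^2-c_-^2+2ic_+c_-\sin\pi\alpha$ if $c_-<0$. So this trace is $b_\lambda/\Delta$ in the first case and $\pm b_\lambda/\Delta$ in the second.

In both cases the eigenvalues of the block have moduli $\mu$ and $1/\mu$, where $\mu\ge1$ and
$$d_\lambda(\mu)=b_\lambda(\theta)/\Delta(s).\tag{7}$$
Thus $\mu>\tau$ exactly when $\sinh^2\pi s<b_\lambda(\theta)/d_\lambda(\tau)-\cos^2(\pi\alpha/2)$. The spacing of $\mathbb S_n$ is $2\pi/\ell$, so the number of such $s$ is $\ell$ times the corresponding term of (6), up to $\mathcal O(1)$. We have $\ell=\log n+\mathcal O(1)$ and $\Sigma_{\lambda,n}\to\Sigma_\lambda$, and the terms of (6) are continuous in $\theta$ and $\tau$. The limit follows.

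Finally, $\kappa\equiv0$ holds exactly when each $b_\lambda$ vanishes on the spectrum of $\Sigma_\lambda$. Suppose this is so. If $\alpha$ is not an odd integer, then $\Delta$ is bounded below, and (7) gives $\mu\to1$ uniformly in $s$. If $\alpha$ is an odd integer, then $b_\lambda$ is a constant multiple of $1-\cos\theta$. The constant vanishes because $\Sigma_\lambda\ne I$, so $\mu=1$. In either case the blocks contribute no outliers for fixed $\tau$ and large $n$. The counts for the preconditioned matrix are therefore bounded. ∎

**Remark.** Formula (6) has period $2$ in each $\alpha_\lambda$. In particular, $|z-\lambda|^{101}$ has the same outlier density as $|z-\lambda|$, despite being much smoother.

## 4. Extension to arbitrary circulant preconditioners

We now show that no other choice of circulant removes the logarithmic growth.

**Theorem 4.1.** *Let $f$ and $h$ satisfy Assumption 2.1, and let $P_n$ be any positive definite circulants. For $\tau>1$, let $O_n$ be the number of eigenvalues of $P_n^{-1}h(A_n)$ with modulus outside $[1/\tau,\tau]$. Then*
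$$\liminf_{n\to\infty}\frac{O_n}{\log n}\ge\kappa(\tau^2).$$

**Proof.** It suffices to consider subsequences on which $O_n=\mathcal O(\log n)$. The eigenvalues in question are those of the pencil $K_n-\mu G_n$, where $G_n=W_nP_nW_n$ is a circulant with eigenvalues $g_j>0$. Fix $0<\epsilon<1$ and put $\mathcal B=\{j:g_j>\tau(1+\epsilon)\}$.

We first bound $|\mathcal B|$. By (5), for every $s_0>0$,
$$\|\mathsf K_\lambda(s,\theta)\|\le C(s_0)e^{-\pi|s|}\qquad(|s|\ge s_0).\tag{8}$$
Theorem 3.5 therefore gives $K_n=Q_n+R_n+E_n$ with Hermitian terms, $\operatorname{rank}R_n=\mathcal O(\log n)$, and $\|E_n\|\le\epsilon$.

By Sylvester's law of inertia, the pencil eigenvalues with $\pm\mu\ge1/\tau$ are as numerous as the nonnegative eigenvalues of $\pm K_n-G_n/\tau$. Their number is at most $\operatorname{rank}R_n$ plus the number of $j\notin\mathcal B$ at which $Q_n$ has eigenvalue $\pm1$. Adding the two signs gives
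$$n-O_n\le n-|\mathcal B|+2\operatorname{rank}R_n,$$
so $|\mathcal B|=\mathcal O(\log n)$.

Let $\mathbf 1_{\mathcal B}$ be the projection onto the span of the $\mathbf u_j$ with $j\in\mathcal B$. It extends to $L^2$ as multiplication by the indicator of the corresponding grid cells. On each arc, the $k$th cell from $\xi_\nu$ has length $\mathcal O(1/k)$ in the variable $t$. The cells of $\mathcal B$ thus have total $t$-length $\mathcal O(\log\log n)$.

The part of $\mathcal K_{\lambda,n}$ with $|s|<s_0$ has rank at most $C(1+s_0\ell)$. By (8) and Parseval's identity, the rows of the integral kernel of the other part are uniformly bounded in $L^2(0,\ell)$. After multiplication by $\mathbf 1_{\mathcal B}$, that part has squared Frobenius norm $\mathcal O(\log\log n)$. As $s_0$ is arbitrary, Theorem 3.5 shows that $\mathbf 1_{\mathcal B}(K_n-Q_n)$ has $o(\log n)$ singular values greater than $\epsilon$.

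It follows that
$$K_n'=(I-\mathbf 1_{\mathcal B})K_n(I-\mathbf 1_{\mathcal B})+\mathbf 1_{\mathcal B}Q_n$$
differs from $K_n$ by a matrix of rank $o(\log n)$ plus one of norm at most $2\epsilon$. Hence
$$N_+(K_n',\tau^2(1+\epsilon))\ge\kappa\big(\tau^2(1+\epsilon)+2\epsilon\big)\log n-o(\log n).$$
The eigenvectors counted on the left lie in the range of $I-\mathbf 1_{\mathcal B}$, where $G_n\le\tau(1+\epsilon)I$. On the span of those with positive eigenvalues we have $K_n>\tau G_n$ as quadratic forms. On the span of the others we have $K_n<-\tau G_n$. By the min–max principle, $O_n$ is at least their total number. Letting $\epsilon\to0$ completes the proof. ∎

**Corollary 4.2.** *Under Assumption 2.1, the following are equivalent.*

*(i) $P_n^{-1}h(A_n)$ has clustered spectra around $\pm1$ for some positive definite circulants $P_n$.*

*(ii) $|h(T_n)|^{-1}h(A_n)$ has clustered spectra around $\pm1$.*

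*(iii) At each $\lambda\in\Lambda$, either $c_-=c_+$ and $\alpha\in2\mathbb Z$, or $c_-=-c_+$ and at least one of $\alpha\in\mathbb Z$ and $\Sigma_\lambda^2=I$ holds.*

**Proof.** By Theorems 3.6 and 4.1, both (i) and (ii) are equivalent to the vanishing of every $b_\lambda$ on the spectrum of $\Sigma_\lambda$. That spectrum is invariant under $\theta\mapsto\theta+\pi$.

If $c_+c_->0$, the vanishing means $(\varrho+\varrho^{-1})/2=\cos\pi\alpha$, so both sides equal $1$. If $c_+c_-<0$, add the expressions inside the modulus at $\theta$ and $\theta+\pi$ to get $\varrho=1$. The remaining condition is $\sin\pi\alpha\,\sin\theta=0$ on the spectrum, which means $\alpha\in\mathbb Z$ or $\Sigma_\lambda^2=I$. ∎

## 5. Examples

The following examples are evaluated analytically.

**Example 5.1.** Let $f$ be positive and $C^\infty$. Corollary 3.3 shows that $|\cos T_n|^{-1}\cos A_n$ has clustered spectra around $\pm1$ whenever no odd multiple of $\pi/2$ is a critical value of $f$. By Sard's theorem, the same holds for $h(z)=\cos(az)$ for almost every $a>0$, however many times $h\circ f$ changes sign.

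**Example 5.2.** Let $f(x)=3+2\cos x$ and $\lambda=3+2\cos\xi$ with $0<\xi<\pi$. Then $\gamma=1$ and $\mathcal R=-e^{-i\xi}$, so $\Sigma_\lambda$ has eigenvalues $\pm e^{-i\xi}$. For $h(z)=|z-\lambda|$,
$$\kappa(\tau)=\frac1{\pi^2}\left(\operatorname{arsinh}\frac{2\sqrt\tau\,\sin(\xi/2)}{\tau-1}+\operatorname{arsinh}\frac{2\sqrt\tau\,\cos(\xi/2)}{\tau-1}\right).$$
This is positive for every $\tau$. By Theorem 4.1, no circulant sequence is spectrally equivalent to $|A_n-\lambda I|$, even if $o(\log n)$ eigenvalues are ignored. Nevertheless, $|T_n-\lambda I|$ clusters the spectrum of $A_n-\lambda I$ by Corollary 3.3.

**Example 5.3.** Let
$$f(x)=33+2\cos x\,|1-ae^{ix}|^4,\qquad h(z)=\operatorname{sgn}(z-33)\,|z-33|^\alpha,$$
where $0\le a<1$ and $\alpha>0$ is not an integer. Here $\gamma(\zeta)=(1-a\zeta)^2$ and $\mathcal R=ie^{4i\arctan a}$. At both eigenvalues of $\Sigma_{33}$,
$$b_{33}=|\sin\pi\alpha\,\cos(4\arctan a)|.$$
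A clustering circulant preconditioner therefore exists exactly when $a=\sqrt2-1$. The zeros of $h\circ f$ have the same positions, orders and signs for all $a$, so these data alone do not decide the question.

**Example 5.4.** Critical levels behave differently. Take $f(x)=3+2\cos x$ and $h(z)=z-1$. Then $T_n\ge c(A_n)\ge(1+2/n)I$. The eigenvalues of $h(A_n)$ are $4\sin^2(j\pi/(2n+2))$, and at least $\lfloor\sqrt n/\pi\rfloor$ of them are at most $1/n$. So $h(T_n)^{-1}h(A_n)$ has at least that many eigenvalues in $(0,1/2]$. The requirement that $f$ cross each level with nonzero slope cannot simply be omitted.

## 6. Conclusions

We have determined the leading number of outliers of $|h(T_n)|^{-1}h(A_n)$ when $h$ has finitely many zeros of power type or jumps, at levels that $f$ crosses smoothly with nonzero slope. Analytic zeros cost boundedly many outliers, which extends the clustering theorem of [6] to indefinite systems. In general the count follows the logarithmic law (6), and the superoptimal preconditioner clusters the spectrum whenever any positive definite circulant does.

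These results count outliers but do not bound their distance from zero, which an estimate of MINRES iterations would also require. Exact counts at critical levels of $f$, and for block Toeplitz matrices with Toeplitz blocks, are not treated here.
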